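# THE CRITICAL GAIN EXPONENT OF DYNAMIC STOCHASTIC APPROXIMATION IN HILBERT SPACE WITH UNCORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uosaki's procedure follows a root moving under a nonlinear, essentially nonexpansive trend when the errors are martingale differences. We ask what remains true in Hilbert space if the errors are only uncorrelated, with covariance at most a trace class operator $\Sigma\ne0$. For gains $an^{-\kappa}$, $1/2<\kappa\le1$, and under analogues of the other original conditions, the critical exponent for convergence with probability one is
$$\kappa^*=\inf\{p\ge 2/3:\operatorname{tr}\Sigma^p<\infty\}$$
instead of $1/2$. The procedure converges if $\kappa>\kappa^*$, and in infinite dimension it can diverge if $\kappa<\kappa^*$. For $\kappa<2/3$, errors along a single fixed direction can cause the divergence. When $\kappa^*>2/3$ we also obtain a lower bound for all procedures. Convergence in the mean square can fail even on the line.

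*Key words and phrases.* Dynamic stochastic approximation, nonexpansive trend, uncorrelated errors, pairwise independence, Rademacher–Menshov inequality.

## 1. Introduction

Dupač [4] adapted the Robbins–Monro method [12] to a root with a linear trend. Uosaki [14] allowed a known nonlinear trend $g_n$ whose Lipschitz constants satisfy $\sum(\gamma_n-1)^+<\infty$, and Sorour [13] treated several dimensions. In Uosaki's theorem the nonlinearity costs nothing: the usual conditions $\sum a_n=\infty$, $\sum a_n^2<\infty$ on the gains give convergence with probability one and in the mean square. The errors $w_n$ are assumed to be martingale differences.

For a fixed root this assumption can be weakened greatly, because it is essentially enough to control the partial sums of $\sum a_nw_n$; see Kushner and Clark [8]. For uncorrelated errors and gains $an^{-\kappa}$, the Rademacher–Menshov theorem gives this control whenever $\kappa>1/2$. Pathwise arguments were also used by Chen and Uosaki [3] for trends close to translations, and by Bravo and Cominetti [2] for averaged iterations of a nonexpansive map. In these settings the estimation error changes slowly. A general trend may rotate and fold it at every step, and we know of no published result for such trends with uncorrelated errors. Two related results are the relation between gains and moments of the errors in [11], and Narayanan's example [10] of a walk with $N$ pairwise independent steps whose expected maximum has order $\sqrt N\log N$.

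We shall see that inserting nonexpansive maps between the steps of such a walk raises the growth exponent from $1/2$ to exactly $3/4$, when the dimension is unrestricted. This is the source of the number $2/3$.

Section 2 proves convergence with probability one for $\kappa>\kappa^*$.

Section 3 contains the main construction, which shows that $\kappa^*$ cannot be lowered in infinite dimension, whatever $\Sigma\neq0$ is.

Section 4 gives the lower bound for arbitrary procedures when $\kappa^*>2/3$, and the counterexample to mean square convergence on the line.

## 2. Convergence under uncorrelated errors

Let $H$ be a real separable Hilbert space and let $M_n:H\to H$ be unknown Borel functions. We take the target level to be zero. The nonrandom root $\theta_n$ of $M_n$ moves by
$$\theta_{n+1}=g_n(\theta_n)+v_n,\tag{1}$$
where $g_n$ is known and $v_n$ is not. Starting from any point $x_1$, Uosaki's procedure is
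$$x_{n+1}=x_n^*-a_n\big(M_{n+1}(x_n^*)+w_{n+1}\big),\qquad x_n^*=g_n(x_n).\tag{2}$$

Fix a positive semidefinite trace class operator $\Sigma\ne0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $e_i$. If the rank is finite, the remaining $\lambda_i$ are zero. Put
$$\kappa^*=\inf\Big\{p\ge2/3:\sum_i\lambda_i^p<\infty\Big\}.\tag{3}$$
Thus $\kappa^*=2/3$ for finite rank, and $\kappa^*=\max(2/3,1/s)$ for $\lambda_i=i^{-s}$, $s>1$. The letters $c,C$ denote positive constants that may change from line to line.

**THEOREM 1.** *Assume the following conditions.*

**A1** *There are constants $K_1,K_2$ with $|M_n(x)|\le K_1|x-\theta_n|+K_2$ for all $n$ and $x$.*

**A2** *For each $\varepsilon>0$ there is $\rho(\varepsilon)>0$ such that, for all $n$,*
$$\langle M_n(x),x-\theta_n\rangle\ge\rho(\varepsilon)|x-\theta_n|\quad\text{when }|x-\theta_n|\ge\varepsilon .$$

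**A3** *$|g_n(x)-g_n(y)|\le\gamma_n|x-y|$ for all $x,y$, and $\sum(\gamma_n-1)^+<\infty$.*

**A4** *For all $u,u'\in H$ and $m\ne n$,*
$$Ew_n=0,\qquad E\langle u,w_m\rangle\langle u',w_n\rangle=0,\qquad E\langle u,w_n\rangle^2\le\langle\Sigma u,u\rangle .$$

**A5** *$a_n=an^{-\kappa}$ with $a>0$ and $1/2<\kappa\le1$.*

**A6** *$|v_n|=o(a_n)$.*

*If $\kappa>\kappa^*$, then $x_n-\theta_n\to0$ with probability one.*

We need two lemmas. Call a finite family of real random variables $f_t$ *$\beta$-Bessel* if $E(\sum c_tf_t)^2\le\beta^2\sum c_t^2$ for all constants $c_t$. A prime on a random variable denotes its value at a second, independent sample point. Write $L=1+\log_2N$.

**LEMMA 1.** *Let $f_1,\dots,f_N$ be $1$-Bessel.*

(a) $E\max_m(\sum_{t\le m}c_tf_t)^2\le L^2\sum c_t^2$.

(b) *If $z_1,\dots,z_N$ is $\beta$-Bessel, then $|E\sum_{s<t}z_sf_t|\le L\beta N$.*

(c) *The family $f_tf_t'$ is $1$-Bessel.*

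**PROOF.** Part (a) is the Rademacher–Menshov inequality. Each initial segment is a disjoint union of at most $L$ dyadic subintervals of $[1,N]$, and each index lies in at most $L$ such intervals. Apply the Cauchy–Schwarz inequality.

For (b), group the pairs $s<t$ by the smallest dyadic interval containing both. Each group gives a sum over the left half times a sum over the right half. So each of at most $L$ levels contributes at most $\beta N$.

In (c), the Gram matrix is a principal submatrix of the Kronecker square of the Gram matrix of $(f_t)$. ∎

**LEMMA 2.** *Let $2/3\le p<1$, $\sum\lambda_i^p<\infty$ and $\beta^2N\le1$. Let $X_t,Y_t,\zeta_t\in H$ and $b_t\ge0$, $1\le t\le N$, be random, with $X_{t+1}=Y_t+\zeta_t$. Suppose that, at all sample points and all pairs of sample points,*
$$|Y_t|\le1,\qquad\sum_t(b_t+|\zeta_t|^2)\le1,\tag{4}$$
$$\langle Y_t,Y_t'\rangle\ge\langle X_t,X_t'\rangle-b_t-b_t'.\tag{5}$$
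*Suppose also that, for all nonrandom $u_t\in H$,*
$$E\Big(\sum_t\langle u_t,\zeta_t\rangle\Big)^2\le\beta^2\sum_t\langle\Sigma u_t,u_t\rangle .\tag{6}$$
*Then, with $C$ depending only on $\Sigma$ and $p$,*
$$E\Big|\sum_t\langle Y_t,\zeta_t\rangle\Big|\le CL^{3/2}\beta N^{(3-1/p)/2}.\tag{7}$$

**PROOF.** We first show that every $1$-Bessel family $F_1,\dots,F_N$ on the product space satisfies
$$\Big|E\sum_tF_t\langle Y_t,Y_t'\rangle\Big|\le CL\sqrt N.\tag{8}$$
Put
$$z_t=\langle Y_t,\zeta_t'\rangle+\langle\zeta_t,Y_t'\rangle,\qquad V_t=\langle Y_t,Y_t'\rangle-\sum_{s<t}z_s .$$
Fixing one sample point and applying (6) in the other shows that $(z_t)$ is $2\beta\sqrt{\lambda_1}$-Bessel. By (5),
$$V_{t+1}-V_t\ge-b_{t+1}-b_{t+1}'-|\zeta_t||\zeta_t'| .$$
By (4), the negative parts of these increments sum to at most $2$. Hence
$$W:=|V_1|+\sum_{t<N}|V_{t+1}-V_t|\le7+\Big|\sum_{s<N}z_s\Big|,$$
and $EW^2\le C$. Summation by parts and Lemma 1(a), with the order reversed, give
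$$\Big|E\sum_tF_tV_t\Big|\le E\Big(W\max_m\Big|\sum_{t\ge m}F_t\Big|\Big)\le CL\sqrt N .$$
Lemma 1(b) bounds the remaining term $|E\sum_{s<t}z_sF_t|$ by $CL\beta N\le CL\sqrt N$. This proves (8).

Let $S=\pm1$ be the sign of the sum in (7). Take a power of two $k\le N$ with $\lambda_k>0$, and consider the eigenvectors $e_i$ with $k\le i<2k$. The doubly indexed family
$$f_{ti}=S\langle\zeta_t,e_i\rangle/(\beta\sqrt{\lambda_k})$$
is $1$-Bessel by (6). By Lemma 1(c), so is $F_t=k^{-1/2}\sum_if_{ti}f_{ti}'$. Therefore
$$\sum_{t,i}|Ef_{ti}Y_t|^2=\sqrt k\,E\sum_tF_t\langle Y_t,Y_t'\rangle\le CL\sqrt{Nk}.$$
These eigenvectors contribute to the left side of (7) the amount
$$\beta\sqrt{\lambda_k}\sum_{t,i}\langle Ef_{ti}Y_t,e_i\rangle\le CL^{1/2}\beta\sqrt{\lambda_k}\,(Nk)^{3/4}\le CL^{1/2}\beta N^{(3-1/p)/2}.$$
Here we used $\lambda_k\le Ck^{-1/p}$, $p\ge2/3$ and $k\le N$. There are at most $L$ values of $k$.

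By (6), the remaining component of $\zeta_t$ has second moment at most $\beta^2\sum_{i>N}\lambda_i\le C\beta^2N^{1-1/p}$. Summed over $t$, it contributes at most $C\beta N^{(3-1/p)/2}$. ∎

**PROOF OF THEOREM 1.** Fix $p$ with $\kappa^*<p<\kappa$. We may assume $\gamma_n\ge1$. Define
$$G_n(x)=g_n(\theta_n+x)-g_n(\theta_n),\qquad T_n(x)=\bar x-a_nM_{n+1}(\theta_{n+1}+\bar x),$$
where $\bar x=G_n(x)-v_n$. With $X_n=x_n-\theta_n$, $Y_n=T_n(X_n)$ and $\zeta_n=-a_nw_{n+1}$, we have $X_{n+1}=Y_n+\zeta_n$.

*Step 1: deterministic estimates.* Put $\mu_n=a_n+\gamma_n-1$. Conditions A1, A3 and A6 give
$$|T_n(x)-G_n(x)/\gamma_n|\le C\mu_n(1+|x|),\qquad |T_n(x)|^2\le|x|^2+C\mu_n(1+|x|^2).\tag{9}$$

We also need an inequality of Dvoretzky's type [5], as in [14]. For each $\varepsilon>0$ there are $\rho>0$ and a summable sequence $\delta_n\ge0$ such that, for large $n$ and all $x$,
$$|T_n(x)|\le\max\{\varepsilon,(1+\delta_n)|x|-\rho a_n\}.\tag{10}$$
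If $|\bar x|<\varepsilon/2$, this follows from A1. Otherwise A1 and A2 give
$$|T_n(x)|\le\frac{|T_n(x)|^2+|\bar x|^2}{2|\bar x|}\le(1+Ca_n^2)|\bar x|-\rho(\varepsilon/2)a_n,$$
and it remains to use $|\bar x|\le\gamma_n|x|+o(a_n)$.

Since $\sum E|\zeta_n|^2<\infty$, inequality (10) shows that, with probability one,
$$\sum_n|\zeta_n|^2<\infty,\qquad|X_n|=O\Big(1+\sum_{m<n}|\zeta_m|\Big)=O(\sqrt n).\tag{11}$$

*Step 2: the cross terms.* Divide time into blocks $I_j=[s_j,s_{j+1})$, where $s_1=1$ and $I_j$ has length $N_j=\lceil s_j^\kappa\rceil$. On $I_j$ we have $c/N_j\le a_n\le C/N_j$, and $\sum_{I_j}\mu_n\le C$. Put
$$r_j=|X_{s_j}|,\qquad\Gamma_j=\max_{m\in I_j}\Big|\sum_{n=s_j}^m\langle Y_n,\zeta_n\rangle\Big| .$$
We claim that
$$\Gamma_j=o(1+r_j)\quad\text{with probability one.}\tag{12}$$

Fix $0<\eta<1$ and $h\ge1$, write $N=N_j$, and suppose that the event
$$A=\Big\{r_j\le h,\ \sum_{I_j}|\zeta_n|^2\le1,\ \Gamma_j>\eta h\Big\}$$
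has positive probability. On $A$, let $\tau$ be the first $m$ at which the sum in $\Gamma_j$ exceeds $\eta h$ in absolute value. Run the recursion over the block with $\zeta_n$ replaced by zero for $n>\tau$. Until (13), our letters refer to this modified process on $A$.

By (9) and Gronwall's inequality, $|X_n|\le Ch$ for $n\le\tau$. Since $|\zeta_\tau|\le1$ and the later errors vanish, $|X_n|$ and $|Y_n|$ are at most $Ch$ throughout the block, and
$$\eta h<\Big|\sum_{I_j}\langle Y_n,\zeta_n\rangle\Big|\le Ch .$$
Let $\hat Y_n=G_n(X_n)/\gamma_n$ and $\ell_n=|X_n|^2-|\hat Y_n|^2\ge0$. Expanding $|\hat Y_n-\hat Y_n'|^2\le|X_n-X_n'|^2$ gives
$$2\langle\hat Y_n,\hat Y_n'\rangle\ge2\langle X_n,X_n'\rangle-\ell_n-\ell_n'.$$
By (9), inequality (5) therefore holds with $b_n=\ell_n+Ch^2\mu_n$. Moreover
$$\ell_n\le|X_n|^2-|X_{n+1}|^2+2\langle Y_n,\zeta_n\rangle+|\zeta_n|^2+Ch^2\mu_n,$$
so $\sum_{I_j}b_n\le Ch^2$.

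Divide the vectors by a large constant multiple of $h$, and the $b_n$ by its square. Then (4) and (5) hold on $A$. By A4 and Lemma 1(a), condition (6) holds under $P(\cdot\mid A)$ with
$$\beta=\frac{CL}{hN\sqrt{P(A)}} .$$
If $\beta^2N\le1$, Lemma 2 gives $\eta/h\le CL^{3/2}\beta N^{(3-1/p)/2}$, that is,
$$P(A)\le C\eta^{-2}L^5N^{1-1/p}.\tag{13}$$
If $\beta^2N>1$, then $P(A)\le CL^2/N$, and (13) again holds.

Sum (13) over the powers of two $h\le s_j$ and over $j$. The total is at most
$$C\eta^{-2}\sum_nn^{-\kappa/p}\log^6(2n)<\infty .$$
By (11), the power of two in $[1+r_j,2+2r_j)$ is eventually at most $s_j$, and eventually $\sum_{I_j}|\zeta_n|^2\le1$. The Borel–Cantelli lemma gives $\Gamma_j\le2\eta(1+r_j)$ for large $j$. This proves (12).

*Step 3: convergence.* Fix a sample point satisfying (11) and (12), fix $\varepsilon>0$, and let $j$ be large. Gronwall's inequality gives $|X_n|\le C(1+r_j)$ on $I_j$. Whenever $|Y_n|>\varepsilon$, (10) then implies
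$$|Y_n|^2\le|X_n|^2-2\rho a_n|Y_n|+C\delta_n(1+r_j)^2.\tag{14}$$
Put $u_j=\max(\varepsilon,r_j/2)$, $\Delta_j=\sum_{I_j}\delta_n$ and
$$R_j=C\Delta_j(1+r_j)^2+4\Gamma_j+\sum_{I_j}|\zeta_n|^2 .$$
Then $R_j\le C\Delta_jr_j^2+o(u_j)$. In particular $R_j\le u_j^2$ for large $j$.

Let $s_j<m\le s_{j+1}$. If $|Y_n|\le u_j$ for some $n\in[s_j,m)$, start from the last such $n$ and apply (14) at the later steps. This gives $|X_m|^2\le u_j^2+R_j$. If there is no such $n$, then
$$|X_m|^2\le r_j^2-2\rho u_j\sum_{n=s_j}^{m-1}a_n+R_j .$$
In both cases $|X_m|^2\le5u_j^2$.

Now take $m=s_{j+1}$ and note that $2u_j^2\le\max(2\varepsilon^2,r_j^2-2\varepsilon^2)$. With $c>0$ independent of $j$, we obtain
$$r_{j+1}^2\le\max\{2\varepsilon^2,(1+C\Delta_j)r_j^2-c\}.$$
Since $\sum\Delta_j<\infty$, this forces $\limsup r_j^2\le2\varepsilon^2$. Hence $\limsup|X_m|^2\le5\varepsilon^2$, and $\varepsilon$ was arbitrary. ∎

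**REMARK 1.** If the errors are also martingale differences, every $\kappa>1/2$ works. On $\{r_j\le h\}$, stop the sum in Step 2 when its absolute value exceeds $\eta h$ or when $\sum|\zeta_n|^2$ exceeds $1$. The result is a martingale with variance at most $Ch^2/N$. Thus $P(A)\le C\eta^{-2}/N$, which can replace (13).

**REMARK 2.** Every $\kappa>1/2$ also works under A4 if the $g_n$ are affine and nonexpansive and $M_n(x)=x-\theta_n$. Then
$$X_{n+1}=(1-a_n)(G_nX_n-v_n)+\zeta_n$$
with linear $G_n$. By the dyadic argument of Lemma 1(a), the largest contribution of the errors in $I_j$ during that block has second moment at most $C\log^2(2N_j)/N_j$, which is summable. The rest of $X_m$ has norm at most $r_j\prod_{n=s_j}^{m-1}(1-a_n)+o(1)$. Over a full block the product is at most $1-c$, so $X_m\to0$ with probability one.

## 3. Divergence below the critical exponent

The next theorem shows that a nonlinear trend can exploit uncorrelated errors, even with the simplest regression function and no unknown drift.

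**THEOREM 2.** *Let $H$ be infinite dimensional, let $\Sigma\ne0$, and let A5 hold with $\kappa<\kappa^*$. Take $M_n(x)=x$ and $\theta_n=v_n=0$. There are nonexpansive maps $g_n$ with $g_n(0)=0$, and errors satisfying A4, such that for every $x_1$*
$$\Pr\{\limsup|x_n|=\infty\}=1 .$$

The proof rests on the following lemma. A *sign* is a random variable uniform on $\{-1,1\}$.

**LEMMA 3.** *For each $\varepsilon>0$ there is $c>0$ with the following property. Let $1\le k\le N$, and let $e_1,\dots,e_k$ be orthonormal in an infinite dimensional $H$. There are nonexpansive maps $G_t:H\to H$ fixing $0$, and pairwise independent variables $\xi_{ti}$ on a finite probability space, each a sign or identically zero, such that the process*
$$X_1=0,\qquad X_{t+1}=G_t(X_t)+\sum_{i=1}^k\xi_{ti}e_i\tag{15}$$
*satisfies $|X_{N+1}|^2\ge c(Nk)^{3/2-\varepsilon}$ at every sample point.*

We shall contract the set of possible positions in such a way that, before each error arrives, one coordinate is correlated with it. To make the total contraction small, the losses in squared distance are arranged as numbers in a positional system: an increase in one digit pays for resetting all later digits. The use of polynomials to obtain limited independence is classical; see Joffe [6]. We also use Kirszbraun's theorem [7] in its Hilbert space form: a nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

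**PROOF.** Fix an integer $J\ge2$. Constants may depend on $J$. For bounded $Nk$ a single sign suffices, so let $Nk$ be large. Let $q$ be the largest power of two with $q^{2J}\le Nk/4$. We may assume that $Q=\lfloor q/J^2\rfloor\ge4J$.

The sample space $\Omega$ is the additive group of polynomials of degree less than $2J$ over the field $\mathbb F_q$, with the uniform distribution. Its nontrivial characters $\chi$ are pairwise independent signs.

*Step 1: one move.* A *profile* is a function on $\Omega$ of the form
$$D=\sum_{\chi\ne1}d_\chi(1-\chi),\qquad d_\chi\ge0 .$$
Say that $X:\Omega\to H$ *realizes* $D$ if $\langle X(f),X(f')\rangle=\sum d_\chi\chi(f-f')$ for all $f,f'$. In that case
$$|X(f)-X(f')|^2=2D(f-f'),\qquad|X(f)|^2=ED.\tag{16}$$
Say that $X$ *dominates* $D$ if it realizes a profile which is pointwise at least $D$.

Suppose that $X_t$ dominates $D$. Let $\chi_1,\dots,\chi_l$, $l\le k$, be distinct nontrivial characters with $d_{\chi_i}\ge\sigma^2$, where $\sigma\ge0$. Choose orthonormal vectors $u_\chi$ with $u_{\chi_i}=e_i$, and put
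$$Y=\sum_{\chi\ne1}\sqrt{d_\chi}\,\chi\,u_\chi .$$
This realizes $D$. By (16), the assignment $X_t(f)\mapsto Y(f)$, $0\mapsto0$ is well defined and nonexpansive. Extend it to a map $G_t$, and take $\xi_{ti}=\chi_i$ for $i\le l$ and $\xi_{ti}=0$ otherwise.

Adding these errors raises each $\sqrt{d_{\chi_i}}$ by one. Thus $X_{t+1}$ dominates
$$D+(1+2\sigma)\sum_{i\le l}(1-\chi_i).\tag{17}$$

*Step 2: a decreasing family of profiles.* For a subgroup $U$, let $U^\perp$ be the set of characters equal to $1$ on $U$. Then
$$1-1_U=|U^\perp|^{-1}\sum_{\chi\in U^\perp}(1-\chi)\tag{18}$$
is a profile. In particular $D_0=1-1_{\{0\}}$ is a profile.

Let $Z_1,\dots,Z_J$ be disjoint subsets of $\mathbb F_q$, each of size $Q$ and linearly ordered. Write $U(y_1,\dots,y_j)$ for the subgroup of polynomials vanishing at $y_1,\dots,y_j$. For $z\in Z_1\times\cdots\times Z_J$ define
$$n_j(z,f)=\#\{y\in Z_j:\ y<z_j,\ f\in U(z_1,\dots,z_{j-1},y)\},$$
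with $y<z_j$ replaced by $y\le z_J$ when $j=J$. Put
$$F_z(f)=\sum_{j=1}^J(2J)^{J-j}n_j(z,f).$$
A nonzero $f$ has fewer than $2J$ roots. For such $f$, the $n_j(z,f)$ are therefore the digits of $F_z(f)$ in base $2J$.

We claim that, for $f\ne0$, $F_z(f)$ is nondecreasing in the lexicographic order of $z$. Suppose that $z<z'$ first differ at position $j$. The earlier digits agree, and digit $j$ does not decrease. This settles the case $j=J$. If $j<J$ and $f\in U(z_1,\dots,z_j)$, digit $j$ strictly increases. If $j<J$ and $f\notin U(z_1,\dots,z_j)$, all later digits of $F_z(f)$ are zero. The claim follows.

Put $\Lambda=q(2J)^J$, so that $\Lambda\ge F_z(0)$, and define
$$D_z=\Lambda^{-1}\big\{(\Lambda-F_z(0))D_0+F_z(0)-F_z\big\}.$$
The function $F_z(0)-F_z$ is a positive combination of functions (18). It includes $1-1_{U(z)}$ with weight one, and $|U(z)^\perp|=q^J$. Hence $D_z$ is a profile whose coefficients satisfy
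$$d_\chi\ge(\Lambda q^J)^{-1}\qquad\text{for all nontrivial }\chi\in U(z)^\perp.\tag{19}$$
Also $D_z(0)=0$, and $D_z=1-F_z/\Lambda$ away from zero. By the claim,
$$D_0\ge D_z\ge D_{z'}\qquad(z<z').\tag{20}$$

*Step 3: one round.* Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Attach to $z$ the $(q-1)^J$ characters
$$\chi_{z,b}(f)=\prod_{j=1}^J\psi(b_jf(z_j)),\qquad b\in(\mathbb F_q\setminus\{0\})^J.\tag{21}$$
They belong to $U(z)^\perp$. The values of a uniform $f$ at any $2J$ distinct points are independent and uniform. So these characters are nontrivial, and distinct pairs $(z,b)$ give distinct characters. Their total number is $m=Q^J(q-1)^J\ge cq^{2J}$.

For $f\ne0$, their average is
$$\prod_{j=1}^J\Big(\frac1Q\sum_{y\in Z_j}\varphi(f(y))\Big),$$
where $\varphi(0)=1$ and $\varphi=-1/(q-1)$ elsewhere. Each factor lies in $[-1/2,1/2]$, because $Q\ge4J$. Consequently
$$\sum_{z,b}(1-\chi_{z,b})\ge\tfrac12mD_0.\tag{22}$$

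Suppose that the process dominates $RD_0$, where $R\ge0$, and put $\sigma^2=R/(\Lambda q^J)$. Go through the $z$ in increasing order. For each $z$, use the characters (21) as errors, $k$ at a time, with a smaller last batch if necessary. By (17), (19) and (20), we can maintain domination of
$$RD_z+(1+2\sigma)\sum_{\chi\text{ already used in this round}}(1-\chi).$$
By (22), the process at the end of the round dominates $R'D_0$, where
$$R'=\tfrac12m(1+2\sigma)\ge\max\big\{1,\ c\,(Rq^{3J-1})^{1/2}\big\}.\tag{23}$$

*Step 4: iteration.* Start from $R=0$ and perform $J$ rounds, using $J^2$ disjoint subsets of $\mathbb F_q$ in all. Any two characters of the form (21) involve at most $2J$ points, so no character is used twice. By (23), the final value of $R$ is at least
$$c\,q^{(3J-1)(1-2^{1-J})}.$$
By (16), the final squared norm is at least $R/2$ at every sample point.

Since $q^{2J}\le Nk/4$ and $k\le N$, the number of moves is at most
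$$JQ^J\lceil(q-1)^J/k\rceil\le q^{2J}/k+q^J\le N .$$
Fill the remaining steps with identity maps and zero errors. Finally, $q^{2J}\ge cNk$, and $(3J-1)(1-2^{1-J})/(2J)\to3/2$ as $J\to\infty$. A sufficiently large $J$ proves the lemma. ∎

**PROOF OF THEOREM 2.** There are $\varepsilon>0$ and a sequence of pairs $k\le N$, with $N\to\infty$, along which
$$\lambda_kN^{1/\kappa-3}(Nk)^{3/2-\varepsilon}\to\infty.\tag{24}$$
If $\kappa<2/3$, take $k=1$ and $\varepsilon<1/\kappa-3/2$. Otherwise choose $\kappa<p<\kappa^*$ and $2\varepsilon<1/\kappa-1/p$. As $\sum\lambda_i^p=\infty$, the sequence $\lambda_NN^{1/\kappa-2\varepsilon}$ is unbounded, and we take $k=N$ along a subsequence.

For each pair put $T=\lceil N^{1/\kappa}\rceil$. Since $\kappa<1$, we may thin the sequence so that the ranges $[T,2T)$ are disjoint, $T\ge2N$, and $a_n\le1/2$ on them. On such a range $c/N\le a_n\le C/N$.

Place $\lfloor T/N\rfloor$ disjoint blocks of length $N$ in the range. Give each block a copy of the variables of Lemma 3 and a Bernoulli variable $B$ of mean $N/T$, all these being independent. We may take $G_1\equiv0$, because $X_1=0$. On a block starting at $s$, for $n=s+t-1$ and $1\le t\le N$, define
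$$h_s=h,\qquad h_{n+1}=(1-a_n)h_n,\qquad g_n(x)=h_nG_t(x/h_n),$$
$$w_{n+1}=-B\,\frac{h_{n+1}}{a_n}\sum_{i\le k}\xi_{ti}e_i .$$
Here $h^2=c_0\lambda_kT/N^3$, with $c_0>0$ a small constant. All other maps and errors are zero.

The errors are centered and uncorrelated. For small enough $c_0$,
$$E\langle u,w_{n+1}\rangle^2\le C\frac NTh^2N^2\sum_{i\le k}\langle u,e_i\rangle^2\le\langle\Sigma u,u\rangle .$$
Thus A4 holds.

If $B=1$, induction in (2) gives $x_{n+1}=h_{n+1}X_{t+1}$ on the block, whatever $x_s$ is. Since $h_{s+N}\ge ch$, the value $|x_{s+N}|^2$ is at least a constant times the expression in (24). Each range contributes at least $1/2$ to the sum of the probabilities $P(B=1)$. The second Borel–Cantelli lemma completes the proof. ∎

**REMARK 3.** For $k=1$, the exponent in Lemma 3 is exact. Let $X_t$ satisfy (15) with any nonexpansive $G_t$ fixing $0$ and any centered, uncorrelated $\xi_t$ with $|\xi_t|\le1$. Then
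$$E|X_{N+1}|^2\le25N^{3/2}.\tag{25}$$

To see this, write $\operatorname{Var}Z=E|Z-EZ|^2$ and put
$$Y_t=G_t(X_t),\quad m_t=|E\xi_tY_t|,\quad\ell_t=\operatorname{Var}X_t-\operatorname{Var}Y_t\ge0,\quad W=N+2\sum m_t.$$
Expanding squares gives $E|X_t|^2\le W$ and $\sum\ell_t\le W$. The identity $|E\xi_tZ|^2=-\frac12E\xi_t\xi_t'|Z-Z'|^2$ and nonexpansiveness give $|E\xi_tY_s|^2\le|E\xi_tX_s|^2+\ell_s$. Also $E\xi_tX_{s+1}=E\xi_tY_s$ for $s<t$. Hence
$$m_t^2\le|E\xi_tX_s|^2+\ell_s+\cdots+\ell_t\qquad(s\le t).$$
Split time into at most $\lceil\sqrt N\rceil$ intervals of at most that length. On each, take $s$ to be the first point and use Bessel's inequality. This gives $\sum m_t^2\le4\sqrt N\,W$. So $W\le N+4N^{3/4}\sqrt W$, and (25) follows.

## 4. Arbitrary procedures and the mean square error

By a *procedure* we now mean any measurable, possibly randomized rule that chooses one observation point at each time and forms estimates $x_n$ from the observations.

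Suppose that $M_n(x)=x-\theta_n$, the trend is nonexpansive, and $|v_n|\le n^{-\nu}$ with $1/2<\nu<1$. By Remarks 1 and 2, the scheme (2) with $1/2<\kappa<\nu$ converges under A4 if the errors are martingale differences or the trend is affine. Without these assumptions there may be no convergent procedure.

**THEOREM 3.** *Suppose that $\kappa^*>2/3$ and $1/2<\nu<\kappa^*/(2-\kappa^*)$. There are nonexpansive maps $g_n$ and errors satisfying A4 with the following property. For every procedure there is a nonrandom sequence (1), with $\theta_1=0$ and $|v_n|\le n^{-\nu}$, such that for $M_n(x)=x-\theta_n$*
$$\Pr\{\limsup|x_n-\theta_n|\ge1/2\}=1 .$$

**PROOF.** Choose $p$ with $2\nu/(1+\nu)<p<\kappa^*$, and then $\varepsilon>0$ with
$$(2+\varepsilon)(1/p-1)<1/\nu-1 .$$
Since $2/3<p<\kappa^*$, we have $\lambda_k\ge k^{-1/p}$ for infinitely many $k$. For these put
$$N=\lceil k^{1/(2+\varepsilon)}\rceil,\qquad T=\lfloor\tfrac12(N/3)^{1/\nu}\rfloor .$$
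For large such $k$, we have $N/T\le\min(1/2,k\lambda_k)$. Keep a subsequence of large $k$ whose ranges $[T,2T]$ are disjoint.

We use the standard random choice of characters with small bias; compare [1], [9]. Take a group $\Omega=\mathbb F_2^m$ with $k^4\le2^m<2k^4$. Choose characters $\chi_{ti}$, $t\le N$, $i\le k$, independently and uniformly. With probability tending to one they are distinct and nontrivial, and
$$\Big|k^{-1}\sum_i\chi_{ti}(f)\Big|\le1/N\qquad\text{for all }t\text{ and all }f\ne0.$$
Indeed, the first property fails with probability at most $(Nk)^2/k^4$. By Hoeffding's inequality, the second fails with probability at most $4Nk^4\exp(-k/(2N^2))$. Fix such a choice and define the unit vectors
$$\phi_t(f)=k^{-1/2}\sum_{i\le k}\chi_{ti}(f)e_i .$$
For $f\ne f'$, the quantity $|\phi_t(f)-\phi_t(f')|^2$ lies between $2-2/N$ and $2+2/N$. Therefore, for $1\le t<N$, the assignment
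$$0\mapsto0,\qquad\frac tN\phi_t(f)\mapsto\Big(1-\frac2N\Big)\frac tN\phi_{t+1}(f)\tag{26}$$
is nonexpansive.

Place $\lfloor T/N\rfloor$ disjoint blocks $(s,s+N]$ in $(T,2T]$. On each, let $g_{s+t}$ be a nonexpansive extension of (26), for $1\le t<N$. Let all other $g_n$ vanish. Independently for each block, choose $f$ uniformly and an independent Bernoulli variable $B$ of mean $N/T$. Set
$$\theta_{s+t}=B\,\frac tN\phi_t(f)\qquad(1\le t\le N),$$
and $\theta_n=0$ outside the blocks. Every nonzero drift satisfies $|v_n|\le3/N\le n^{-\nu}$.

Let $(\theta_n')$ be an independent copy of this sequence, and take $w_n=-\theta_n'$. These errors are centered and uncorrelated. Their covariance is at most $\Sigma$, since $N/(Tk)\le\lambda_k$.

An observation at $x$ equals $x-(\theta_n+\theta_n')$. Condition on the randomization of the procedure and on the unordered pairs $\{(B,f),(B',f')\}$ of all blocks. This fixes every estimate. By the second Borel–Cantelli lemma, $B\ne B'$ in infinitely many blocks with probability one. At the ends of these blocks, the root is either zero or a specified unit vector, according to conditionally independent fair coins. So $|x_n-\theta_n|\ge1/2$ infinitely often with probability one. Fubini's theorem yields a nonrandom root sequence with this property. ∎

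Uosaki's other conclusion, convergence in the mean square, can be lost already in his one-dimensional setting, for every admissible sequence of gains.

**THEOREM 4.** *Let $H=\mathbb R$, $M_n(x)=x$ and $\theta_n=v_n=0$. Let $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$. There are nonexpansive $g_n$ with $g_n(0)=0$, and centered uncorrelated errors of variance at most one, for which (2) satisfies $\limsup Ex_n^2\ge1/8$.*

**PROOF.** Take disjoint blocks $[s,s+N)$ on which $a_n\le1/2$ and whose sums of gains tend to infinity. Different blocks use independent random variables. Outside the blocks, the maps and errors are zero.

On one block, list all sequences of $N$ numbers $\pm1$ as $(\sigma_n(j))_n$, $1\le j\le2^N$. Put $\Lambda=2/\min a_n$, with the minimum taken over the block. Take disjoint events $A_j$ of probability $2^{-N}\Lambda^{-2j}$ and an independent sign $S$. Set $w_{n+1}=-S\Lambda^j\sigma_n(j)$ on $A_j$, and $w_{n+1}=0$ elsewhere. These variables are centered and orthonormal.

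Let $r_s=0$ and $r_{n+1}=(1-a_n)^2r_n+a_n$. Take $g_s\equiv0$. For later $n$ in the block prescribe
$$g_n(0)=0,\qquad g_n\big(r_n\Lambda^j\sigma_{n-1}(j)\big)=(1-a_n)r_n\Lambda^j\sigma_n(j).$$
This assignment is nonexpansive, because $(1-a_n)(\Lambda^j+\Lambda^i)\le\Lambda^j-\Lambda^i$ for $i<j$. Extend it to a nonexpansive map of the line.

On $A_j\cap\{S=1\}$, induction gives $x_{n+1}=r_{n+1}\Lambda^j\sigma_n(j)$. Hence $Ex_{s+N}^2\ge r_{s+N}^2/2$. Finally,
$$\tfrac12-r_{n+1}\le(1-2a_n)(\tfrac12-r_n),$$
so $r_{s+N}\ge1/2-o(1)$ along the blocks. ∎

## 5. Concluding remarks

Theorems 1 and 2 determine the critical gain exponent in infinite dimension for every nonzero covariance bound. They do not decide the boundary case $\kappa=\kappa^*$. Theorem 1 also holds in finite dimension, but we do not claim that it is sharp there, since the blocks in Theorem 2 use spaces of growing dimension. For $k=1$, the $N$ steps of Lemma 3 fit in $\mathbb R^N$, so the exponent in (25) is the best possible for a bound independent of the dimension.

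For arbitrary procedures and drifts of size $n^{-\nu}$, $1/2<\nu<1$, Theorem 1 gives convergence with probability one when $\nu>\kappa^*$. When $\kappa^*>2/3$, Theorem 3 excludes it for $\nu<\kappa^*/(2-\kappa^*)$. We have not determined the critical drift exponent between these two values.
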